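# Limits of Learning in the Newsvendor Model with Demand and Yield Randomness

Claude

*Autonomous unpublished manuscript*

We ask how small the expected regret of an ordering policy can be when the newsvendor faces random demand and proportional yield, knows a bounded support set, and observes $N$ independent samples. For every such set and every $N$, we determine the minimax regret within universal constant factors. On a rectangular support whose yields reach zero, no policy has a better guarantee than ordering nothing.

On a rectangular support with a nondegenerate yield range and a positive lower bound on the mean yield, the minimax regret is asymptotic to $C/\sqrt N$. We find $C$ in closed form, with and without independence of demand and yield. In this setting we assess the type-$\infty$ Wasserstein policy of Chen and Xie (2021) along vanishing radii. It attains $C$ if its radius is $o(N^{-1/2})$ and, when yields reach zero, of larger order than an explicit exponentially small threshold. Under arbitrary dependence, neither scale can be improved. When yields reach zero, sample average approximation has infinite worst-case regret for every $N$.

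*Key words:* demand randomness; yield randomness; minimax lower bound; sample average approximation; type-$\infty$ Wasserstein distance

## 1. Introduction

A firm with an unreliable supplier must learn both how much it can sell and what fraction of its order will arrive. Chen and Xie (2021) propose a data-driven policy for this problem. Building on Perakis and Roels (2008), they minimize the worst-case regret over a type-$\infty$ Wasserstein ball around the empirical distribution. Under a regularity condition, their remark 1 suggests a radius, and hence a regret bound, of order $N^{-1/2}(\log N)^{3/4}$. They give no lower bound over all policies. Their remark 5 also notes that their convergence result establishes no statistical advantage over sample average approximation (SAA).

With only demand randomness, the limits of learning are well understood. Levi et al. (2007) and Lin et al. (2022) bound the regret of SAA, and Chen and Ma (2024) obtain tight rates between $N^{-1}$ and $N^{-1/2}$. Besbes and Mouchtaki (2023) find the exact minimax relative regret and its asymptotic constant. Kumar and Mouchtaki (2026, theorem 5) find the exact minimax additive regret for bounded demand. Both exact solutions reduce to Bernoulli demand, as in the treatment choice problem of Stoye (2009).

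Random yield changes the problem. Very small yields call for very large orders, and a rare full delivery then causes a large loss. The optimal order and the range of profits may be unbounded even though the data are bounded.

Areces and Duchi (2025) characterize qualitatively when convex losses can be minimized without distributional assumptions, and our learnability criterion belongs to that line of work. Chen et al. (2024) study online lost-sales inventory control with uncertain supply. Fiechtner and Blanchet (2025) study the sensitivity and computation of Wasserstein regret models. We know of no earlier determination of how the minimax regret of the random-yield newsvendor depends on the support, or of its asymptotic constant.

Our contributions are the following.

1. For every bounded support and every $N$, the minimax regret lies between $\omega_N/12$ and $11\omega_N$, where $\omega_N$ is an explicit supremum over pairs of scenarios. Every rate $N^{-\nu}$ with $0<\nu\le1/2$ occurs. An example shows that, unlike in the demand-only model, two scenarios need not give the exact value.
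2. For a rectangular support with a nondegenerate yield range and a positive floor on the mean yield, we find the sharp asymptotic constant. If demand and yield are independent, the two together are asymptotically no harder than the harder one alone. Dependence multiplies the constant by less than two, and this factor is best possible.
3. In the same setting, we locate the vanishing radii for which the policy of Chen and Xie is asymptotically minimax. The radius $1/N$ always qualifies, so their policy cannot be improved at first order. Their suggested radius does not qualify. When yields reach zero, neither does SAA, whose worst-case regret is infinite.

**Notations.** We write $\mathcal P(\mathcal W)$ for the distributions on $\mathcal W$, $\delta_w$ for the point mass at $w$, and $\mathbb E[Y;E]$ for $\mathbb E[Y\mathbb I_E]$. The standard normal distribution function is $\Phi$, and $K\triangleq\max_{t\ge0}t\,\Phi(-t)\approx0.17$. A supremum over the empty set is zero.

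## 2. Model Formulation and Policies

### 2.1. Model Formulation

The unit price and cost satisfy $p>c>0$. A *scenario* $w=(u,v)$ consists of a yield rate and a demand. It lies in a known bounded Borel set $\mathcal W\subseteq[0,1]\times\mathbb R_+$ that contains a scenario with positive yield. An order $x\ge0$ earns

$$\Pi(x,w)=p\min\{ux,v\}-cux .$$

If $u>0$, the profit rises with slope $(p-c)u$ up to the *matching order* $z=v/u$ and then falls with slope $-cu$. If $u=0$, the profit is zero. Let $G(x,w)$ be the right derivative of $\Pi$ in $x$, and put

$$f_{\mathbb P}(x)=\mathbb E_{\mathbb P}[\Pi(x,w)],\qquad g_{\mathbb P}(x)=\mathbb E_{\mathbb P}[G(x,w)],\qquad \Delta_{\mathbb P}(x)=\max_{y\ge0}f_{\mathbb P}(y)-f_{\mathbb P}(x).$$

A *policy* $\pi$ is a measurable, possibly randomized, map from $N$ independent and fully observed samples of $\mathbb P$ to $[0,\infty)$. For a class $\mathcal Q$ of distributions, define

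$$R_N(\pi,\mathcal Q)=\sup_{\mathbb P\in\mathcal Q}\mathbb E[\Delta_{\mathbb P}(\pi)],\qquad R_N(\mathcal Q)=\inf_\pi R_N(\pi,\mathcal Q).$$

We write $\hat f$ and $\hat g$ for $f$ and $g$ under the empirical distribution. SAA maximizes $\hat f$.

### 2.2. Type-∞ Wasserstein Policy

Fix a scaling factor $\kappa>0$ and a radius $\theta\ge0$. Given samples $(\hat u_i,\hat v_i)$, the ball $\mathcal F_\infty(\theta)$ consists of the mixtures $\frac1N\sum_i\mathbb Q_i$ in which $\mathbb Q_i$ is concentrated on

$$\{(u,v)\in\mathcal W:\ \kappa|u-\hat u_i|\le\theta,\ |v-\hat v_i|\le\theta\}.$$

The policy $\pi^\theta$ of Chen and Xie (2021) minimizes

$$\gamma(x)=\sup_{\mathbb Q\in\mathcal F_\infty(\theta)}\Delta_{\mathbb Q}(x)$$

over $x\ge0$. Our results hold for every measurable rule for breaking ties. The policy $\pi^0$ is SAA.

## 3. Minimax Regret with an Arbitrary Bounded Support

### 3.1. Two Scenarios Determine the Order of the Regret

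A *pair* consists of scenarios $w=(u,v)$ and $w'=(u',v')$ in $\mathcal W$ with positive yields and matching orders $z<z'$. Raising the order from $z$ to $z'$ gains $\alpha$ under $w'$ and loses $\beta$ under $w$, where

$$\alpha=(p-c)u'(z'-z),\qquad \beta=cu(z'-z).$$

We use the following form of Le Cam's two-point method (see Tsybakov 2009, chapter 2).

**LEMMA 1.** *Fix a pair, a policy $\pi$, and $0<\delta<\min\{\alpha,\beta\}$. Let $\mathbb P^\pm$ put mass $q^\pm=(\beta\pm\delta)/(\alpha+\beta)$ on $w'$ and the rest on $w$. Let $b_k^\pm$ be the probability that exactly $k$ samples equal $w'$. Let $\varphi_k$ be the conditional mean of $\min\{(\pi-z)^+/(z'-z),1\}$ on that event. Then*

$$R_N(\pi,\{\mathbb P^+,\mathbb P^-\})\ge\frac\delta2\sum_{k=0}^N\Big(\min\{b_k^+,b_k^-\}+\varphi_k(b_k^--b_k^+)^+\Big).$$

Define

$$\omega_N=\sup_{\text{pairs}}\ \min\Big\{\alpha,\ \beta,\ \sqrt{\alpha\beta/N}\Big\}.$$

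This quantity is finite because $\alpha\le(p-c)v'$. The largest possible losses from underordering and overordering are

$$U(x)=\sup_{w\in\mathcal W,\,u>0}(p-c)(v-ux)^+,\qquad O(x)=\sup_{w\in\mathcal W}c(ux-v)^+.$$

Set $\ell=\max\{x\ge0:O(x)\le\omega_N\}$ and $r=\inf\{x\ge\ell:U(x)\le\omega_N\}$.

**THEOREM 1.** *For every support $\mathcal W$ as in Section 2.1, every $p>c>0$, and every $N\ge1$,*

$$\frac{\omega_N}{12}\le R_N(\mathcal P(\mathcal W))\le 11\,\omega_N .$$

*The endpoint $r$ is finite, and maximizing $\hat f$ over $[\ell,r]$ achieves the upper bound.*

The idea that a hardest two-point problem fixes a minimax rate is classical (Donoho and Liu 1991). Here the work lies in the upper bound. Scenarios at many different scales of yield can occur together, and we must show that their errors do not accumulate.

**COROLLARY 1.**

*(i) The minimax regret tends to zero if and only if $\sup\{v:(u,v)\in\mathcal W,\ 0<u\le\varepsilon\}\to0$ as $\varepsilon\downarrow0$.*

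*(ii) If $\mathcal W=\{(u,v):0\le u\le1,\ 0\le v\le u^\nu\}$ with $\nu>0$, the minimax regret has order $N^{-\min\{\nu,1/2\}}$.*

*(iii) If $\mathcal W=[\underline u,\bar u]\times[\underline v,\bar v]$ with $\underline u>0$, then*

$$\omega_N=(\bar u\bar v-\underline u\,\underline v)\min\bigg\{\frac{p-c}{\bar u},\ \frac c{\underline u},\ \sqrt{\frac{c(p-c)}{\underline u\bar uN}}\bigg\}.$$

### 3.2. Two Effects of Random Yield

When a rectangular support reaches zero yield, the minimax regret can be found exactly, and data do not reduce it. The construction resembles the rare-observation lower bounds for linear prediction in Shamir (2015).

**PROPOSITION 1.** *If $\mathcal W=[0,\bar u]\times[\underline v,\bar v]$ with $\bar u>0$, then $R_N(\mathcal P(\mathcal W))=(p-c)\bar v$ for every $N$. Ordering nothing attains this value.*

With only demand randomness, the minimax regret on an interval equals that on its two endpoints (Kumar and Mouchtaki 2026). Random yield breaks this identity, so a general reduction to two scenarios must lose a constant factor.

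**PROPOSITION 2.** *Let $p=3$, $c=1$, and $\mathcal W=[1/2,1]\times[0,1/2]$. Then $R_1(\mathcal P(\{w,w'\}))\le1/8$ for all $w,w'\in\mathcal W$, whereas $R_1(\mathcal P(\mathcal W))\ge1/7$.*

## 4. Sharp Constants with a Rectangular Support

Proposition 1 shows that some knowledge of the yield is necessary. A floor on its mean is enough. Sections 4 and 5 use the following setting.

**ASSUMPTION 1.** *The support is $\mathcal W=[\underline u,\bar u]\times[\underline v,\bar v]$ with $0\le\underline u<\bar u\le1$, $0\le\underline v\le\bar v$, and $\bar v>0$. A number $\mu\in(0,\bar u)$ is fixed.*

Let $\mathcal P_\mu=\{\mathbb P\in\mathcal P(\mathcal W):\mathbb E_{\mathbb P}[u]\ge\mu\}$. Let $\mathcal P_\mu^{\rm ind}$ contain those members under which demand and yield are independent. Put

$$u_*=\max\Big\{\underline u,\ \frac{c\mu\bar u}{p\bar u-(p-c)\mu}\Big\}\in(0,\bar u),\qquad \rho=\frac{\bar u}{u_*}.$$

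If $\mu\le\underline u$, then $\mathcal P_\mu=\mathcal P(\mathcal W)$ and $\rho=\bar u/\underline u$.

**THEOREM 2.** *Under Assumption 1, $\sqrt N R_N(\mathcal P_\mu)\to C$ and $\sqrt N R_N(\mathcal P_\mu^{\rm ind})\to C^{\rm ind}$, where*

$$C=K\sqrt{c(p-c)}\,\Big(\bar v\sqrt\rho-\frac{\underline v}{\sqrt\rho}\Big),\qquad C^{\rm ind}=K\sqrt{c(p-c)}\,\max\Big\{\bar v-\underline v,\ \bar v\Big(\sqrt\rho-\frac1{\sqrt\rho}\Big)\Big\}.$$

The upper bounds hold for every sufficiently accurate empirical maximizer on a fixed interval. This is what will allow us to treat the Wasserstein policy.

**LEMMA 2.** *Under Assumption 1, let $X=4p\bar v/(c\mu)$. Suppose that policies $\pi_N$ take values in $[0,X]$ and always satisfy $\hat f(\pi_N)\ge\max_{[0,X]}\hat f-\varepsilon_N$, for constants $\varepsilon_N=o(N^{-1/2})$. Then*

$$\limsup_{N}\sqrt NR_N(\pi_N,\mathcal P_\mu)\le C,\qquad \limsup_{N}\sqrt NR_N(\pi_N,\mathcal P_\mu^{\rm ind})\le C^{\rm ind}.$$

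**REMARK 1.** The two terms in $C^{\rm ind}$ come from the model with yield fixed at $\bar u$ and the model with demand fixed at $\bar v$. The identity

$$\bar v\sqrt\rho-\frac{\underline v}{\sqrt\rho}=\bar v\Big(\sqrt\rho-\frac1{\sqrt\rho}\Big)+\frac{\bar v-\underline v}{\sqrt\rho}$$

gives $C/C^{\rm ind}\le1+1/\sqrt\rho<2$. The first inequality is an equality when the two terms agree, so the ratio can approach two. The experiments of Chen and Xie (2021) use the support $[0.4,1]\times[0,300]$. There, with $p=12$, $c=6$, and $\mu\le0.4$, we obtain $C\approx484$ and $C^{\rm ind}\approx306$. ◇

## 5. Optimal Radii for the Wasserstein Policy

We now compare $\pi^\theta$ with the best of all policies. Let $\tau_N=(1-\mu/\bar u)^N$.

**THEOREM 3.** *Under Assumption 1, fix $\kappa>0$ and let $\theta_N\ge0$ tend to zero. There is a constant $c_0>0$, depending only on the fixed parameters, for which the following statements hold.*

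*(i) Suppose that $\sqrt N\theta_N\to0$. If $\underline u=0$, suppose also that $\theta_N/(\sqrt N\tau_N)\to\infty$. Then*

$$\sqrt NR_N(\pi^{\theta_N},\mathcal P_\mu)\to C,\qquad \sqrt NR_N(\pi^{\theta_N},\mathcal P_\mu^{\rm ind})\to C^{\rm ind}.$$

*(ii) For all large $N$, $R_N(\pi^{\theta_N},\mathcal P_\mu^{\rm ind})\ge c_0\theta_N$. If $\limsup_N\sqrt N\theta_N>0$, then*

$$\limsup_N\sqrt NR_N(\pi^{\theta_N},\mathcal P_\mu)>C.$$

*(iii) Let $\underline u=0$. Then $R_N(\pi^{\theta_N},\mathcal P_\mu^{\rm ind})\ge c_0\tau_N/\theta_N$ for all large $N$ with $\theta_N>0$. Moreover, $R_N(\pi^0,\mathcal P_\mu^{\rm ind})=\infty$ for every $N\ge1$.*

When yields reach zero, the policy is therefore asymptotically minimax on $\mathcal P_\mu$ throughout the window

$$\sqrt N\,(1-\mu/\bar u)^N\ \ll\ \theta_N\ \ll\ N^{-1/2},$$

and neither end can be moved by an unbounded factor. The choice $\theta_N=1/N$ requires no knowledge of $\mu$ or of independence.

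**REMARK 2.** A radius of order $N^{-1/2}(\log N)^{3/4}$ loses at least a factor of order $(\log N)^{3/4}$. A radius proportional to $N^{-1/2}$ fails to attain $C$. These statements concern expected regret in the worst case over $\mathcal P_\mu$. They do not conflict with good performance under a particular distribution, or with choosing a larger radius so that the ball covers the truth. ◇

## 6. Conclusion

On any bounded support, two scenarios determine the minimax regret of the random-yield newsvendor within universal factors. Under Assumption 1, they also determine its asymptotic constant, and the Wasserstein policy attains that constant with a suitably small positive radius. We have not determined the exact finite-sample value for general rectangles with $\underline u>0$. Proposition 2 shows that it can require more than two scenarios.

## Appendix A. Proofs

***Proof of Lemma 1.*** Under $\mathbb P^\pm$, the expected profit increases on $[0,z]$ and decreases on $[z',\infty)$. On $[z,z']$ it is affine, with total increment $q^\pm\alpha-(1-q^\pm)\beta=\pm\delta$. Given $k$, the samples have the same law under both distributions. The two expected regrets therefore sum to at least

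$$\delta\sum_k\big(b_k^+(1-\varphi_k)+b_k^-\varphi_k\big).$$

If $b_k^-\ge b_k^+$, the summand equals $b_k^++\varphi_k(b_k^--b_k^+)$. Otherwise it is at least $b_k^-$. The larger regret is at least half the sum. □

***Proof of Theorem 1.*** Write $\omega=\omega_N$. Step 1 proves the lower bound, and Steps 2–4 prove the upper bound.

*Step 1.* Fix a pair, let $m=\min\{\alpha,\beta,\sqrt{\alpha\beta/N}\}$, and take $\delta=m/2$. The Hellinger affinity of $\mathbb P^+$ and $\mathbb P^-$ is

$$\frac{\sqrt{\beta^2-\delta^2}+\sqrt{\alpha^2-\delta^2}}{\alpha+\beta}\ge1-\frac{\delta^2}{\alpha\beta}\ge1-\frac1{4N}.$$

The affinity of their $N$-fold products is thus at least $3/4$. By Le Cam's inequality, their total variation distance is at most $\sqrt{1-(3/4)^2}<2/3$. Hence $\sum_k\min\{b_k^+,b_k^-\}\ge1/3$, and Lemma 1 gives the lower bound $m/12$. Now take the supremum over pairs.

*Step 2.* The functions $U$ and $O$ are Lipschitz. The first is nonincreasing, and the second is nondecreasing from $O(0)=0$ to infinity. For $x\le y$ and every scenario,

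$$-O(y)\le\Pi(y,w)-\Pi(x,w)\le U(x).\tag{1}$$

If $r=\ell$, then (1) shows that ordering $\ell$ has regret at most $\omega$. Assume from now on that $\ell<r$.

For $x\in(\ell,r)$, both $U(x)$ and $O(x)$ exceed $\omega$. Choose scenarios with $cu(x-z)>\omega$ and $(p-c)u'(z'-x)>\omega$. They form a pair with $\alpha,\beta>\omega$, so the definition of $\omega$ forces $\alpha\beta\le N\omega^2$. Taking suprema over these scenarios gives $U(x)O(x)\le N\omega^2$.

It follows that $\omega>0$ and that $U(x),O(x)\le M\triangleq N\omega$. Thus $r<\infty$, and by continuity

$$U(\ell)\le M,\qquad O(r)\le M.\tag{2}$$

Since $U(r)\le\omega$ and $O(\ell)\le\omega$, (1) also shows that restricting the order to $[\ell,r]$ lowers the optimal expected profit by at most $\omega$.

Next let $\ell\le x<y\le r$, and consider a pair with $z\le x$ and $z'\ge y$. The numbers $\alpha_0=(p-c)u'(y-x)$ and $\beta_0=cu(y-x)$ are at most $M$ by (2). They are also at most $\alpha$ and $\beta$, respectively, so one of $\alpha_0$, $\beta_0$, and $\sqrt{\alpha_0\beta_0/N}$ is at most $\omega$. In each case,

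$$c(p-c)uu'(y-x)^2=\alpha_0\beta_0\le N\omega^2.\tag{3}$$

*Step 3.* Fix $\mathbb P$, write $f=f_{\mathbb P}$, and let $x^*$ maximize $f$ on $[\ell,r]$. For $x\in[\ell,r]$, put $Y=\Pi(x,w)-\Pi(x^*,w)$ and $t=-\mathbb E[Y]\ge0$. By (1) and (2), $|Y|\le M$. We claim that

$$\mathbb E[Y^2]\le N\omega^2+2Mt.\tag{4}$$

Suppose that $d=x-x^*>0$. Let $H=\{u>0,\ z>x^*\}$ and $L=\{u>0,\ z\le x^*\}$, and on $H$ put $s=\min\{z-x^*,d\}$. Then $Y=(p-c)us-cu(d-s)$ on $H$, $Y=-cud$ on $L$, and $Y=0$ elsewhere. Optimality of $x^*<r$ gives

$$h_0\triangleq-g_{\mathbb P}(x^*)=\mathbb E[cu;L]-\mathbb E[(p-c)u;H]\ge0.$$

Direct calculation gives $t=dh_0+\mathbb E[pu(d-s);H]$.

Let $A=\sup_H(p-c)us^2$ and $B=\sup_Lcu$. Inequality (3), applied to $[x^*,x^*+s]$, gives $AB\le N\omega^2$. Inequality (2) gives $Bd\le M$. On $H$ we have

$$\mathbb E[Y^2;H,\,Y\ge0]\le A\,\mathbb E[(p-c)u;H]\le A\,\mathbb E[cu;L]\le AB\,\mathbb P[L],$$

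$$\mathbb E[Y^2;H,\,Y<0]\le M\,\mathbb E[cu(d-s);H].$$

On $L$, the inequality $d^2\le s^2+2d(d-s)$ gives

$$\begin{aligned}\mathbb E[Y^2;L]&\le Bd^2\,\mathbb E[cu;L]=Bd^2h_0+B\,\mathbb E[(p-c)ud^2;H]\\&\le Mdh_0+AB\,\mathbb P[H]+2M\,\mathbb E[(p-c)u(d-s);H].\end{aligned}$$

Adding the three bounds proves (4).

For $x<x^*$, reflect the order axis. This exchanges $p-c$ with $c$ and $U$ with $O$, and it replaces the right derivative at $x^*$ by the left derivative. Inequalities (2) and (3) are unchanged, so the same argument applies.

*Step 4.* Let $\hat x$ maximize $\hat f$ on $[\ell,r]$, and put $\Lambda=(f(x^*)-f(\hat x))/\omega$. Fix $\lambda>0$ and consider the event $\{\Lambda>\lambda,\ \hat x>x^*\}$. If it is nonempty, there is a deterministic $x\in(x^*,r]$ with $f(x^*)-f(x)=\lambda\omega$. On the event we have $\hat x>x$, so concavity gives $\hat f(x)\ge\hat f(x^*)$.

Bernstein's inequality (Boucheron et al. 2013, chapter 2) states that independent copies $Y_i$ of a variable $Y\le M$ with mean $-t<0$ satisfy

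$$\Pr\Big[\sum_{i=1}^NY_i\ge0\Big]\le\exp\Big(-\frac{Nt^2}{2\mathbb E[Y^2]+2Mt/3}\Big).$$

We apply this with $t=\lambda\omega$ and (4), once on each side of $x^*$, and obtain

$$\Pr[\Lambda>\lambda]\le2\exp\Big(-\frac{\lambda^2}{2+14\lambda/3}\Big).$$

Let $\psi(y)=\sqrt{2y}+14y/3$. Then $\Pr[\Lambda>\psi(y)]\le\min\{1,2e^{-y}\}$, so $\mathbb E[\psi^{-1}(\Lambda)]\le1+\log2$. Since $\psi$ is concave and increasing, $\mathbb E[\Lambda]\le\psi(1+\log2)<10$. Adding the loss $\omega$ from Step 2 completes the proof. □

***Proof of Corollary 1.*** Every pair satisfies

$$\alpha\le(p-c)v',\qquad \alpha\beta\le c(p-c)(v')^2/u'.\tag{5}$$

(i) Call the supremum in the statement $V(\varepsilon)$. Splitting at $u'=\varepsilon$ in (5) gives $\limsup_N\omega_N\le(p-c)V(\varepsilon)$. Conversely, suppose that $V(\varepsilon)\downarrow V_0>0$. Fix $w$ with $u>0$, and choose scenarios with $u'\downarrow0$ and $v'\to V_0$. Then $\alpha\to(p-c)V_0$ and $\beta\to\infty$, so $\omega_N\ge(p-c)V_0$ for every $N$.

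(ii) Splitting at $u'=1/N$ in (5) gives the upper bound. Pairing $(1,0)$ with $(1/N,N^{-\nu})$ and with $(1,1)$ gives the lower bound.

(iii) Both $\alpha=(p-c)(v'-u'v/u)$ and $\beta=c(uv'/u'-v)$ are largest at $w=(\bar u,\underline v)$ and $w'=(\underline u,\bar v)$. □

***Proof of Proposition 1.*** Ordering nothing has regret at most $(p-c)\bar v$. Now let a policy have finite worst-case regret $R$. For small $\varepsilon>0$, let $m_\varepsilon$ be its mean order when every sample equals $(\varepsilon^2,\bar v)$.

Under $(1-\varepsilon)\delta_{(\varepsilon^2,\bar v)}+\varepsilon\delta_{(\bar u,\bar v)}$, the regret of an order $x$ is at least $c\varepsilon\bar ux-p\bar v$. Therefore

$$R\ge(1-\varepsilon)^N(c\varepsilon\bar um_\varepsilon-p\bar v),$$

which forces $\varepsilon^2m_\varepsilon\to0$ as $\varepsilon\downarrow0$. Under $\delta_{(\varepsilon^2,\bar v)}$, we have $R\ge(p-c)(\bar v-\varepsilon^2m_\varepsilon)$. Let $\varepsilon\downarrow0$. □

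***Proof of Proposition 2.*** Two scenarios with the same matching order cause no regret. Every pair has $\alpha,\beta\le1$, so the observed difference $Y=\hat f(z')-\hat f(z)$ lies in $[-1,1]$. Ordering $z+(z'-z)(1+Y)/2$ has expected regret $|\mathbb E Y|(1-|\mathbb E Y|)/2\le1/8$.

Now let a policy have worst-case regret $R$ on $\mathcal P(\mathcal W)$. Define $\varphi_0,\varphi_1$ as in Lemma 1 for $w=(1,0)$ and $w'=(1/2,1/2)$. Here $z=0$, $z'=1$, and $\alpha=\beta=1$. Placing mass $3/4$ and then $1/4$ on $w'$ gives

$$R\ge\tfrac12\big(1-\tfrac14\varphi_0-\tfrac34\varphi_1\big),\qquad R\ge\tfrac12\big(\tfrac34\varphi_0+\tfrac14\varphi_1\big).$$

The first inequality plus three times the second gives $\varphi_0\le4R-1/2$.

Under $\frac13\delta_{(1,0)}+\frac23\delta_{(1,1/2)}$, the expected profit is $\min\{x,1-x\}$. Counting only the regret after observing $(1,0)$, we get $R\ge\frac13(\frac12-\varphi_0)\ge\frac13(1-4R)$. Hence $R\ge1/7$. □

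***Proof of Lemma 2.*** Step 1 extends the integral representation of SAA regret (Lin et al. 2022, Besbes and Mouchtaki 2023) to approximate maximizers. Step 2 passes to a limiting distribution, and Step 3 bounds the resulting constant.

*Step 1.* Fix $\mathbb P\in\mathcal P_\mu$ and $\eta\in(0,1)$. Since $f_{\mathbb P}(x)\le p\bar v-c\mu x$, every maximizer of $f_{\mathbb P}$ lies in $[0,X]$. Let $x^*$ be one of them. Put $g=g_{\mathbb P}$, $s(x)=\operatorname{sign}(x-x^*)$, and $h=-sg\ge0$.

Because $\hat g$ is nonincreasing,

$$\max_{[0,X]}\hat f-\hat f(x^*)=\int_0^X(s\hat g)^+\,dx.$$

For $y\in[0,X]$, the quantity $\eta\Delta_{\mathbb P}(y)+\hat f(y)-\hat f(x^*)$ is the integral of $s\hat g+\eta h$ over the interval between $x^*$ and $y$. It is therefore at most

$$\int_0^X(s\hat g+\eta h)^+dx\le\int_0^X(s\hat g)^+dx+\eta\int_0^Xh\,\mathbb I_{\{s\hat g+\eta h>0\}}\,dx .$$

Taking $y=\pi_N$ and then expectations gives

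$$\mathbb E[\Delta_{\mathbb P}(\pi_N)]\le\frac{\varepsilon_N}\eta+\int_0^Xh\,\Pr\big[s(\hat g-g)>(1-\eta)h\big]\,dx.\tag{6}$$

*Step 2.* Both classes are weakly compact. It thus suffices to bound the scaled regret along a subsequence on which distributions $\mathbb P_N$ converge weakly to some $\mathbb P$ in the same class. Let $I_N(x)$ be $\sqrt N$ times the integrand in (6) under $\mathbb P_N$. Markov's inequality and $|G|\le p$ give $I_N\le p/(1-\eta)$.

For all but countably many $x$, the bounded function $G(x,\cdot)$ is $\mathbb P$-almost surely continuous. For these $x$, its mean and variance under $\mathbb P_N$ converge to those under $\mathbb P$. Let $[x_1,x_2]$ be the set of maximizers of $f_{\mathbb P}$.

Outside $[x_1,x_2]$ we have $g_{\mathbb P}(x)\ne0$, so $I_N(x)\to0$ by Chebyshev's inequality. If $x_1=x_2$, the scaled regret tends to zero. Assume that $x_1<x_2$.

On $(x_1,x_2)$ we have $g_{\mathbb P}=0$, so the set $\{u>0,\ x_1<z<x_2\}$ is $\mathbb P$-null. Hence $G(x,w)$ has the same variance $\sigma^2$ throughout this interval, and $\sigma>0$ because $\mathbb E[u]>0$. Fix such an $x$, and take any subsequence on which $\sqrt Nh(x)\to t\in[0,\infty]$. If $t=\infty$, Chebyshev's inequality gives $I_N(x)\to0$. Otherwise, the Lindeberg central limit theorem gives

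$$I_N(x)\to t\,\Phi\big(-(1-\eta)t/\sigma\big)\le K\sigma/(1-\eta).$$

Apply the reverse Fatou lemma in (6), and then let $\eta\downarrow0$. This gives

$$\limsup_N\sqrt N\,\mathbb E[\Delta_{\mathbb P_N}(\pi_N)]\le K(x_2-x_1)\sigma.$$

*Step 3.* Let $H=\{u>0,\ z\ge x_2\}$ and $L=\{u>0,\ z\le x_1\}$. Since $g_{\mathbb P}=0$ on $(x_1,x_2)$,

$$\mathbb E[u;H]=\frac cp\,\mathbb E[u],\qquad\mathbb E[u;L]=\frac{p-c}p\,\mathbb E[u].$$

Let $u_H,u_L>0$ be the essential suprema of $u$ on $H$ and $L$. Then

$$1\ge\mathbb P[H]+\mathbb P[L]\ge\mu\Big(\frac c{pu_H}+\frac{p-c}{p\bar u}\Big).$$

Together with $u_H\ge\underline u$, this gives $u_H\ge u_*$.

The variable $G$ has mean zero and lies in $[-cu_L,(p-c)u_H]$, so $\sigma^2\le c(p-c)u_Lu_H$. Also $x_2\le\bar v/u_H$ and $x_1\ge\underline v/u_L$. Therefore

$$S\triangleq\frac{(x_2-x_1)\sigma}{\sqrt{c(p-c)}}\le\bar v\sqrt{\frac{u_L}{u_H}}-\underline v\sqrt{\frac{u_H}{u_L}}\le\bar v\sqrt\rho-\frac{\underline v}{\sqrt\rho},$$

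which proves the first claim.

Suppose now that demand and yield are independent. Let $u^\circ$ and $v^\circ$ be the essential suprema of $u$ and $v$. The point $(u^\circ,v^\circ)$ belongs to the support of $\mathbb P$. It therefore lies outside the relatively open null set $\{u>0,\ x_1<z<x_2\}$, which leaves two cases.

1. If $v^\circ/u^\circ\ge x_2$, then $x_2-x_1\le(\bar v-\underline v)/u^\circ$. Since $u_L,u_H\le u^\circ$, we get $S\le\bar v-\underline v$.
2. If $v^\circ/u^\circ\le x_1$, then $x_2-x_1\le v^\circ(1/u_H-1/u^\circ)$. Hence
$$S\le v^\circ\Big(\sqrt{u^\circ/u_H}-\sqrt{u_H/u^\circ}\Big)\le\bar v\big(\sqrt\rho-1/\sqrt\rho\big).$$

This proves the second claim. □

***Proof of Theorem 2.*** Lemma 2 with $\varepsilon_N=0$ gives the upper bounds.

For the lower bound on $\mathcal P_\mu$, let $t>0$ satisfy $t\Phi(-t)=K$. For large $N$, apply Lemma 1 with

$$w=(\bar u,\underline v),\qquad w'=(u',\bar v),\qquad u'=u_*+N^{-1/4},\qquad\delta=t\sqrt{\alpha\beta/N}.\tag{7}$$

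Then $K\sqrt{\alpha\beta}\to C$. With $q_0=c\bar u/(c\bar u+(p-c)u')$, we have $q^\pm=q_0\pm t\sqrt{q_0(1-q_0)/N}$.

The mean yield at weight $q_0$ is $p\bar uu'/(c\bar u+(p-c)u')$. As a function of $u'$, it is at least $\mu$ at $u_*$ and has positive derivative there. It thus exceeds $\mu$ by at least a constant multiple of $N^{-1/4}$, so $\mathbb P^\pm\in\mathcal P_\mu$ for large $N$.

Put $\xi_k=(k-Nq_0)/\sqrt{Nq_0(1-q_0)}$. The local de Moivre–Laplace theorem gives

$$\sqrt{Nq_0(1-q_0)}\;b_k^\pm=\Phi'(\xi_k\mp t)+o(1)\tag{8}$$

uniformly over bounded $\xi_k$. Hence

$$\liminf_N\sum_k\min\{b_k^+,b_k^-\}\ge\int_{\mathbb R}\min\{\Phi'(\xi-t),\Phi'(\xi+t)\}\,d\xi=2\Phi(-t),$$

and Lemma 1 gives the lower bound $C$.

For $\mathcal P_\mu^{\rm ind}$, repeat the argument with the pair $(\bar u,\bar v),(u',\bar v)$ and, if $\underline v<\bar v$, with the pair $(\bar u,\underline v),(\bar u,\bar v)$. One coordinate is constant in each case, so independence holds. These pairs give the two terms of $C^{\rm ind}$. □

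***Proof of Theorem 3.*** Write $\theta=\theta_N$ and $\pi=\pi^\theta$. We take $N$ large, except in the claim about $\pi^0$. Step 1 proves (i), Step 2 proves (iii) and the first claim of (ii), and Step 3 completes (ii).

*Step 1.* Let $\hat\mu$ be the empirical mean yield. We have $\gamma(0)\le p\bar v$, and $\gamma(x)\ge c\,\mathbb E_{\mathbb Q}[u]x-p\bar v$ for every $\mathbb Q$ in the ball. Raising all sample yields as far as the ball allows shows that

$$\pi\le\frac{2p\bar v}{c\max\{\hat\mu,\theta/\kappa\}}.\tag{9}$$

On the event $E=\{\hat\mu\ge\mu/2\}$, (9) gives $\pi\le X$. On this event every $\mathbb Q$ in the ball has mean yield at least $\mu/4$, so its optimal orders lie in $[0,X]$. Moreover, $|f_{\mathbb Q}-\hat f|\le p\theta(1+X/\kappa)$ on $[0,X]$. If $\hat x$ maximizes $\hat f$ on $[0,X]$, it follows that

$$\hat f(\hat x)-\hat f(\pi)\le\gamma(\pi)\le\gamma(\hat x)\le2p\theta(1+X/\kappa)=o(N^{-1/2}).$$

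Lemma 2 therefore applies to the policy that orders $\pi$ on $E$ and $\hat x$ otherwise. Since $\Delta_{\mathbb P}(\pi)\le p\bar v+c\pi$, it remains to show that $\mathbb E[p\bar v+c\pi;E^c]=o(N^{-1/2})$ uniformly on $\mathcal P_\mu$.

Hoeffding's inequality gives $\Pr[E^c]\le e^{-N\mu^2/2}$. By (9), the event $\{N^{-2}\le\hat\mu<\mu/2\}$ contributes at most a constant times $N^2e^{-N\mu^2/2}$.

The event $\{\hat\mu<N^{-2}\}$ is empty if $\underline u>0$. If $\underline u=0$, it forces every sample yield below $1/N$. Markov's inequality for $\bar u-u$ bounds its probability by

$$\Big(\frac{\bar u-\mu}{\bar u-1/N}\Big)^N=\big(e^{1/\bar u}+o(1)\big)\tau_N.$$

By (9), this event contributes at most a constant times $\tau_N/\theta=o(N^{-1/2})$. Theorem 2 supplies the matching lower bounds, which proves (i).

*Step 2.* If all samples coincide, the ball consists of all distributions on a rectangle $[u_1,u_2]\times[v_1,v_2]$. Regret is convex in the distribution, so point masses give its supremum. When $u_1>0$, we obtain

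$$\gamma(x)=\max\{(p-c)(v_2-u_1x),\ c(u_2x-v_1)\}.$$

As in proposition 4 of Chen and Xie (2021), the unique minimizer is

$$\pi=\frac{(p-c)v_2+cv_1}{(p-c)u_1+cu_2}.\tag{10}$$

Under $\delta_{(\bar u,\underline v)}\in\mathcal P_\mu^{\rm ind}$, the rectangle is $[\bar u-\theta/\kappa,\bar u]\times[\underline v,v_2]$ with $v_2=\min\{\underline v+\theta,\bar v\}$. The regret is

$$c(\bar u\pi-\underline v)\ge\frac{c(p-c)}p\Big(\bar u(v_2-\underline v)+\frac{\underline v\theta}\kappa\Big).$$

For small $\theta$, either $v_2-\underline v=\theta$ or $\underline v=\bar v>0$. This proves the first claim of (ii).

If $\underline u=0$, take $0<\varepsilon<\bar u$ and

$$\mathbb P=(1-\mu/\bar u)\,\delta_{(\varepsilon,\bar v)}+(\mu/\bar u)\,\delta_{(\bar u,\bar v)}\in\mathcal P_\mu^{\rm ind}.$$

Then $\Delta_{\mathbb P}(x)\ge c\mu x-p\bar v$, and with probability $\tau_N$ all samples equal $(\varepsilon,\bar v)$. For small $\theta>0$, choose $\varepsilon=2\theta/\kappa$. On that event, (10) gives $\pi\ge(p-c)\bar v\kappa/(3p\theta)$, so the expected regret is at least $c_0\tau_N/\theta$. For $\theta=0$ and any $N$, (10) gives $\pi=\bar v/\varepsilon$, and we let $\varepsilon\downarrow0$. This proves (iii).

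*Step 3.* Pass to a subsequence on which $\sqrt N\theta$ is bounded away from zero, and use the construction (7). We show that the policy stays away from $z$ on samples that slightly favor $z$. Put

$$D=z'-z,\qquad c_1=\frac{c(p-c)}{4p\kappa},\qquad c_2=\frac{c_1}{4(c_1+p/\kappa)}<\frac14,\qquad x^\circ=z+c_2D.$$

If $k$ samples equal $w'$, the empirical slope on $[z,z')$ is $\hat g_0=\xi_k\sqrt{\alpha\beta/N}/D$. Choose a constant $\xi^\circ>0$ so small that $-\xi^\circ\le\xi_k\le0$ implies $\hat g_0\ge-c_1\theta$. Fix such a $k$. Since $q_0\ge c/p$, we also have $k/N\ge c/(2p)$.

Because $\theta\to0$, every admissible perturbation of $w'$ has matching order above $z+D/2$. Every admissible perturbation of $w$ or $w'$ has matching order in $[z,Z]$, where $Z=2\bar v/u_*$. Thus each $\mathbb Q$ in the ball has its optimal orders in $[z,Z]$, and

$$g_{\mathbb Q}\ge0\ \text{ on }[0,z),\qquad g_{\mathbb Q}\ge-(c_1+p/\kappa)\theta\ \text{ on }[z,z+D/2].$$

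It follows that $f_{\mathbb Q}(y)-f_{\mathbb Q}(x^\circ)\le c_1\theta D/4$ for every $y\le x^\circ$.

On the other hand, raise the yield of each sample equal to $w'$ by $\theta/\kappa$. The resulting slope on $[z,z+D/2]$ is

$$\hat g_0+\frac kN\cdot\frac{(p-c)\theta}\kappa\ge c_1\theta .$$

Hence $\gamma(x^\circ)>c_1\theta D/4$. The supremum defining $\gamma(x^\circ)$ is therefore approached by distributions $\mathbb Q$ with an optimal order $y\in(x^\circ,Z]$. For these distributions and any $x<x^\circ$, concavity gives

$$f_{\mathbb Q}(y)-f_{\mathbb Q}(x)\ge\Big(1+\frac{x^\circ-x}Z\Big)\big(f_{\mathbb Q}(y)-f_{\mathbb Q}(x^\circ)\big).$$

Thus $\gamma(x)>\gamma(x^\circ)$ for every $x<x^\circ$. We conclude that $\pi\ge x^\circ$, so $\varphi_k\ge c_2$ whenever $-\xi^\circ\le\xi_k\le0$.

Lemma 1 and (8) now give, along the subsequence,

$$\liminf\sqrt NR_N(\pi,\mathcal P_\mu)\ge C\bigg(1+\frac{c_2}{2\Phi(-t)}\int_{-\xi^\circ}^0\big(\Phi'(\xi+t)-\Phi'(\xi-t)\big)\,d\xi\bigg).$$

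The integrand is positive for $\xi<0$, so the right-hand side exceeds $C$. □
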